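\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\mmax}{m_{\max}}
\newcommand{\mmin}{m_{\min}}

\title{Zero Queueing for Multi-Server Jobs without a Central Queue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{multi-server job} occupies several servers at once and cannot start until it has all of them. Wang, Xie and Harchol-Balter showed that, with exponential service times and one central first-come-first-served (FCFS) queue, such jobs almost never wait in a wide range of large-system regimes. We ask what remains of this without the central queue. In our model jobs arrive as a Poisson process, each job instantly leaves reservations at a uniformly random set of servers, and each server honors its reservations in FCFS order. A waiting job keeps the servers that it has collected, so waiting causes more waiting. Probing every server gives back the central queue.

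We find the exact threshold for zero queueing. Let each job probe $d$ servers for each server that it needs. Assume that service times are uniformly nondegenerate and have a bounded moment of some order above one, and that the load $\rho$ and the class arrival rates stay away from zero. Then the queueing probability vanishes uniformly over the classes if and only if $1-\rho-1/d\gg \nu+1/(d\sqrt{\mmin})$. Here $\nu$ is the standard deviation of the offered occupancy, as a fraction of the system, and $\mmin$ is the smallest server need. For a single class with need at least two and $r\ge1$ spare probes, we also determine the largest stable load up to absolute constant factors, for every system size and every service time distribution with finite mean. When the need, $r$ and the distribution are fixed, this load tends to zero as the system grows unless the service time tail is $O(x^{-1-1/r})$. In particular, a finite mean cannot replace the moment assumption in the threshold.
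\end{abstract}

\section{Introduction}\label{sec:intro}

A large service system can be heavily loaded and still start nearly every job on arrival. In the M/M/$n$ queue at load $1-\beta n^{-\alpha}$, the probability that a job waits tends to zero exactly when $\alpha<1/2$ \cite{HalWhi81}. This property is called \emph{zero queueing}. For jobs that use one server it does not depend on having a shared queue: it suffices for each job to probe enough randomly chosen servers \cite{MukBorLee18,LiuYin18,LiuYin20}.

Many jobs in computing clusters are \emph{multi-server jobs}, which run on several servers simultaneously. Wang, Xie and Harchol-Balter \cite{WanXieHar21} extended zero queueing to these jobs. With a fixed number of classes, exponential service times and largest server need $\Theta(n^\gamma)$, they proved that the queueing probability vanishes when $2\alpha+\gamma<1$. Their system has one central first-come-first-served (FCFS) queue with access to every server. They left open what happens with general service times, and what happens when a job may use only some of the servers.

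We make both changes at once, with the set of servers available to a job drawn at random. An arriving job that needs $m$ servers leaves reservations at $D\ge m$ uniformly chosen servers. A server that becomes available goes to its oldest reservation. The job starts when it has collected $m$ servers, and then cancels its other reservations. This is the \emph{late binding} rule of the Sparrow scheduler \cite{OusWenZah13}, with the added requirement of a simultaneous start. When $D=n$ it is exactly the central FCFS queue of \cite{WanXieHar21}. Our question is:
\begin{quote}
\emph{How many servers must a multi-server job probe for the system to be stable, and how many for zero queueing?}
\end{quote}

The new feature is \emph{hoarding}: servers stand idle while the job that has collected them waits for more. A heuristic example shows why this matters. Let $m=2$ and $D=3$, and suppose that a small fraction $u$ of the servers is tied up for a long time. With probability about $3u^2$, two probes of an arriving job land on these servers. That job hoards its third server, which is now tied up as well. So $u$ grows at a rate proportional to $u^2$, and reaches order one after a time of order $1/u$. If the original jobs last longer than that, the whole system stalls. This cascade is absent under a central queue, where only one job hoards at a time. It is also absent when the parts of a job run independently, where nothing is hoarded.

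\subsection*{Our results}

There are $n$ servers, and jobs of $K$ classes arrive as Poisson processes. A class $i$ job needs $m_i$ servers and probes $D_i$ servers. Class $i$ has load $\rho_i$, and $\rho=\sum_i\rho_i$. All of these parameters may depend on $n$.

\subsubsection*{Stability result}
Consider a single class with need $m\ge2$ and $r=D-m\ge 1$ spare probes. The service time $S$ may have any distribution with finite positive mean. Let $L(p)$ be the fraction of the load that is brought by the longest fraction $p$ of the jobs. Theorem~\ref{thm:capacity} shows that the \emph{capacity} $\rho^*$, the supremum of the stable loads, is within absolute constant factors of
\begin{equation}\label{eq:Lambda}
\Lambda=\inf_{0<p\le1}\ \frac{1}{L(p)}\left(\frac Dn+\frac rD\,p^{1/(r+1)}\right).
\end{equation}
Now fix $m$, $r$ and the law of $S$, and let $n\to\infty$. The capacity stays away from zero if and only if $\Pr(S>x)=O(x^{-1-1/r})$. For example, take two-server jobs with Pareto service times of index $3/2$. Three probes give capacity $\Theta(n^{-1/3})$, and four probes give capacity $\Theta(1)$.

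\subsubsection*{Queueing probability}
For any number of classes, define
\begin{equation}\label{eq:params}
\Delta=1-\rho-\max_i\frac{m_i}{D_i},\qquad
\nu=\Big(\sum_i\frac{\rho_im_i}{n}\Big)^{1/2},\qquad
w=\max_i\frac{\sqrt{m_i}}{D_i}.
\end{equation}
Here $\Delta$ is the spare capacity after an allowance for probing, $\nu$ measures the fluctuation of demand, and $w$ measures the sampling noise of the probes. Assume that the load is bounded below, and that service times are uniformly nondegenerate with a bounded moment of some order above one (Assumption~\ref{ass}). Theorem~\ref{thm:bound} gives a constant $C$, depending only on these bounds, such that whenever $\Delta\ge C(\nu+w)$ the system is stable and the queueing probability of every class is at most
\[
C\,\frac{\nu+w}{\Delta}.
\]

Suppose further that the class arrival rates are bounded below, and that each job probes $d$ servers per server needed, up to the whole system. Theorem~\ref{thm:threshold} shows that zero queueing holds, uniformly over the classes, \emph{if and only if}
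\begin{equation}\label{eq:threshold}
\frac{1-\rho-1/d}{\nu+1/(d\sqrt{\mmin})}\longrightarrow+\infty ,
\end{equation}
where $\mmin=\min_im_i$. To compare with \cite{WanXieHar21}, keep these assumptions, take a fixed number of classes with loads bounded below, and let $\rho=1-\beta n^{-\alpha}$ and $\mmax=\max_i m_i=\Theta(n^\gamma)$. Condition \eqref{eq:threshold} then reads as follows.

\begin{itemize}[leftmargin=1.2em,itemsep=4pt]
\item \textbf{Central queue ($d=\infty$).} Zero queueing holds if and only if $2\alpha+\gamma<1$. The region found in \cite{WanXieHar21} is therefore exact for several classes and for non-exponential service times.
\item \textbf{The smallest need stays bounded.} Zero queueing holds if and only if $2\alpha+\gamma<1$ and $d(1-\rho)\to\infty$.
\item \textbf{All needs grow.} For any fixed $\varepsilon>0$, the choice $d=(1+\varepsilon)/(1-\rho)$ gives zero queueing throughout the region $2\alpha+\gamma<1$. No choice with $d\le1/(1-\rho)$ does.
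\end{itemize}
So the whole region survives the removal of the central queue. At a constant load, large jobs need only a constant number of probes per server.

\subsection*{Technical challenges and our approach}

The analysis in \cite{WanXieHar21} relies on the fact that fewer than $\mmax$ servers are idle whenever a job waits. This fails here, since almost all servers can be hoarded at once. A proof has to exclude the cascade above on every time scale, including the scales on which only a few jobs take part and no law of large numbers applies.

We first reduce the probes of a job to a single random rank, which is independent of the past. We then dominate the system by a central queue with \emph{quotas}. Jobs are sorted into levels according to how long they can tie up their servers, by running or by hoarding, and the quota is halved from each level to the next. The quotas bound how long any job can hoard. This bound depends only on the job's own rank, so the levels are independent across jobs, and we can show that the quotas rarely bind. For the converse results we fix a time $y$ and count, job by job, the servers that are committed beyond $y$.

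\section{Related Works}\label{sec:related}

\subsubsection*{Multi-server jobs with a central queue}
The closest work is \cite{WanXieHar21}, from which we take the question and the scaling regimes. We also use one of its ideas: the mean number of busy servers is known exactly, so a bound on downward fluctuations limits the time spent near full occupancy. Hong and Wang \cite{HonWan24} obtained sharp orders for the mean waiting time with exponential service times. They also gave a much smaller bound on the queueing probability in a somewhat narrower regime, and we do not claim that our rate of decay is optimal. Mean response times in heavy traffic are analyzed in \cite{GroHonHar23,GroAyh25}. Baccelli et al.\ \cite{BacOllAjm26} describe the central queue with general service times by a monotone recursion of Kiefer--Wolfowitz type \cite{KieWol55}, and derive its stability condition from the saturation rule \cite{BacFos95}. Our recursion extends theirs to random subsets of servers.

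\subsubsection*{Probing without simultaneous service}
For single-server jobs with exponential service times, Liu and Ying \cite{LiuYin18} showed that joining the shortest of $d$ sampled queues requires $d(1-\rho)\to\infty$ for zero queueing, and that this suffices when $\alpha<1/6$. An extra logarithmic factor suffices for all $\alpha<1/2$ \cite{LiuYin20}. Batches of independent tasks are treated in \cite{YinSriKan17,MukBorLee18,WenWan20}, and the ratio $1/(1-\rho)$ already appears in the fluid-level results of \cite{YinSriKan17,MukBorLee18}. Shneer and Stolyar \cite{ShnSto21} analyze late binding for independent tasks with general sizes. Their system is stable at every load below one. Their method uses work conservation, which hoarding destroys.

Bramson, Lu and Prabhakar \cite{BraLuPra13} found that the queue length tail under shortest-of-$D$ routing changes character at the service tail index $D/(D-1)$. Our critical index $1+1/r$ has the same form. In their model the index governs the tail of a stable system, while in ours it decides whether any positive load can be carried as $n\to\infty$.

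\subsubsection*{Simultaneous service without choice}
When $D=m$, a job must use all the servers that it probes. Queues of this kind were studied by Karpelevich, Kelbert and Suhov \cite{KarKelSuh94} and by Olvera-Cravioto and Ruiz-Lacedelli \cite{OlvRui21}, under exponential moment conditions. There the start time is a maximum, which leads to a branching random walk. With spare probes it is an intermediate order statistic, and that representation is lost. Our description by ranks resembles the infinite-bin model of Foss and Konstantopoulos \cite{FosKon03}. We know of no earlier capacity formula or zero-queueing threshold for late binding with simultaneous service and $2\le m<D<n$.

\section{Model}\label{sec:model}

Class $i\in\{1,\dots,K\}$ arrives as a Poisson process of rate $\lambda_i>0$, and $\lambda=\sum_i\lambda_i$. Its parameters satisfy $1\le m_i\le D_i\le n$, and $r_i=D_i-m_i$. Service times are independent, with a class-dependent law of finite positive mean. The $j$th job has arrival time $t_j$, need $M_j$ and service time $S_j$. We drop the index $j$ for a generic job, and write $\Pr_i$ and $\E_i$ when it is conditioned to be of class $i$. The class loads are $\rho_i=\lambda_im_i\E_i[S]/n$. We put
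\[
a=n\rho=\lambda\E[MS],\qquad\text{and note that}\qquad (n\nu)^2=\lambda\E[M^2S].
\]

On arrival, a class $i$ job leaves reservations at a uniformly random set of $D_i$ servers, chosen independently of everything else. A server that is neither running a job nor held by one is given to the oldest waiting job with a reservation there. Once a job holds $m_i$ servers it starts and cancels its other reservations. It releases its servers together when it finishes. Messages take no time, so all servers see the jobs in the same order and deadlock is impossible. The rule does not use the service times.

No job is affected by later jobs, so the dynamics can be written as a recursion. The system starts empty. Before job $j$, the \emph{free time} of a server is the time at which it is finished with jobs $1,\dots,j-1$, or $0$ if none of them uses it. List the servers by decreasing free time, breaking ties by label. Job $j$ takes the $M_j$ probed servers that come last in the list.\footnote{If more than $M_j$ probed servers are idle, this selects those that have been idle longest. Idle servers are interchangeable, so the convention does not affect the law of the waiting times.} Its start time $T_j$ is the maximum of $t_j$ and their free times, and these free times all become $T_j+S_j$.

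The positions of the probed servers in the list form a uniform subset of $\{1,\dots,n\}$ that is independent of the past. We may therefore treat these position sets as part of the i.i.d.\ job data. The \emph{rank} $R_j$ of a class $i$ job is the $(r_i+1)$th smallest of its positions. For $y\ge0$, let $N_j(y)$ be the number of servers whose free time before job $j$ exceeds $y$. Then $N_j(y)$ is nondecreasing in $j$, and
\begin{equation}\label{eq:rank}
T_j=\min\{y\ge t_j: N_j(y)<R_j\},\qquad
N_j(y)\le\sum_{l<j}M_l\ind{T_l+S_l>y}.
\end{equation}

The recursion is \emph{monotone}. With the position sets fixed, the sorted vector of free times after job $j$ is nondecreasing in the sorted vector before job $j$, in $t_j$ and in $S_j$. The workloads seen by job $j$ are the positive parts of the free times minus $t_j$. By Loynes's construction \cite{Loy62}, their sorted vector increases stochastically with $j$. We call the system \emph{stable} if its limit is almost surely finite. The \emph{queueing probability} of class $i$ is the increasing limit
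\[
P_{Q,i}=\lim_{j\to\infty}\Pr(T_j>t_j\mid\text{job $j$ is of class $i$}).
\]
A sequence of systems with $n\to\infty$ has \emph{zero queueing} if it is stable for all large $n$ and $\max_iP_{Q,i}\to0$. For a single class, the capacity $\rho^*$ is the supremum of the stable loads as $\lambda$ varies. By monotonicity, every smaller load is stable.

\section{Main Results}\label{sec:results}

For a single class, write $S=Q(U)$, where $U$ is uniform on $(0,1)$ and $Q$ is nonincreasing. The function in \eqref{eq:Lambda} is $L(p)=\int_0^pQ(v)\,dv\big/\E[S]$. It satisfies $p\le L(p)\le1$.

\begin{theorem}[{\bf Stability Region}]\label{thm:capacity}
Consider a single class with $2\le m<D\le n$ and any service time distribution with finite positive mean. Let $r=D-m$, and let $\Lambda$ be given by \eqref{eq:Lambda}. Then
\[
10^{-6}\,\Lambda\le\rho^*\le42\,\Lambda .
\]
\end{theorem}

We have not tried to optimize the constants. The next two theorems allow any number of classes and use the following assumption.

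\begin{assumption}\label{ass}
For given constants $\kappa,\eta\in(0,1]$, we have $\kappa\le\rho<1$, and every class satisfies $\Pr_i(S\ge1)\ge\kappa$ and $\E_i[S^{1+\eta}]\le1/\kappa$.
\end{assumption}

After a change of time unit, the conditions on $S$ hold for some $\kappa$ for any fixed finite family of service time distributions with finite moments of order $1+\eta$.

\begin{theorem}[{\bf Queueing Probability Bound}]\label{thm:bound}
There is a constant $C_*=C_*(\kappa,\eta)$ with the following property. If Assumption~\ref{ass} holds and the quantities in \eqref{eq:params} satisfy $\Delta\ge C_*(\nu+w)$, then the system is stable and
\[
\max_iP_{Q,i}\le C_*\,\frac{\nu+w}{\Delta}.
\]
\end{theorem}

\begin{theorem}[{\bf Threshold for Zero Queueing}]\label{thm:threshold}
Consider a sequence of systems with $n\to\infty$ that satisfies Assumption~\ref{ass} with fixed $\kappa$ and $\eta$, and in which $\lambda_i\ge\kappa$ for every class. Let $D_i=\min\{n,\lceil dm_i\rceil\}$, where $d\in[1,\infty]$ may depend on $n$. The sequence has zero queueing if and only if \eqref{eq:threshold} holds.
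\end{theorem}

The following consequences are proved in Appendix~\ref{app}. Part (c) shows that Theorems~\ref{thm:bound} and~\ref{thm:threshold} fail for every distribution that has a finite mean but no higher moment.

\begin{corollary}\label{cor}
Consider a single class with a fixed service time distribution of finite positive mean, and let $n\to\infty$.
\begin{enumerate}[label=(\alph*),leftmargin=2em,itemsep=2pt]
\item Fix $m\ge2$ and $r\ge1$. If $\Pr(S>x)=O(x^{-1-1/r})$, then $\rho^*$ is bounded away from zero. Otherwise $\rho^*\to0$.
\item Fix $m\ge2$ and $r\ge1$. If $\Pr(S>x)=\Theta(x^{-\xi})$ with $1<\xi<1+1/r$, then $\rho^*=\Theta(n^{r-(r+1)/\xi})$.
\item Fix $m\ge2$. If $\E[S^{1+\eta}]=\infty$ for all $\eta>0$, then $\rho^*\to0$ for some choice of $D$ that tends to infinity.
\item Fix $d\in(1,\infty)$, and let $D=\lceil dm\rceil$ with $m\to\infty$ and $m=o(n)$. If $\E[S^{1+\eta}]<\infty$ for some $\eta>0$, then $\rho^*\to1-1/d$.
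\end{enumerate}
\end{corollary}

\begin{remark}
The ratio $1/(1-\rho)$ cannot be improved by a different scheduler. Take any nonpreemptive scheduler that has a steady state and runs jobs only on their randomly probed servers. On average $n(1-\rho)$ servers are not running a job. By Markov's inequality, a class $i$ arrival can start at once with probability at most $D_i(1-\rho)/m_i$. When all needs grow, this excludes zero queueing with $d\le(1-\varepsilon)/(1-\rho)$.
\end{remark}

\section{Proofs for Stability and the Queueing Probability Bound}\label{sec:upper}

This section proves the lower bound in Theorem~\ref{thm:capacity} and all of Theorem~\ref{thm:bound}. Section~\ref{sec:prelim} collects standard tools, Section~\ref{sec:approach} builds the comparison system, and Section~\ref{sec:proofs} analyzes it.

\subsection{Preliminaries on ranks and saturation}\label{sec:prelim}

\begin{lemma}\label{lem:rank}
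For every class $i$ and every $c\ge0$,
\[
0\le \E_i[R]-n\Big(1-\frac{m_i}{D_i}\Big)\le nw,\qquad
\Var_i(R)\le (nw)^2,\qquad
\Pr_i(R\le c)\le\Big(\frac{eD_ic}{(r_i+1)n}\Big)^{r_i+1}.
\]
\end{lemma}
\begin{proof}
Drop the index $i$. The $(r+1)$th order statistic of a uniform $D$-subset of $\{1,\dots,n\}$ has
\[
\E[R]=\frac{(r+1)(n+1)}{D+1}\in\Big[\frac{rn}{D},\frac{(r+1)n}{D}\Big],\qquad
\Var(R)=\frac{(r+1)m(n+1)(n-D)}{(D+1)^2(D+2)}\le\frac{mn^2}{D^2}.
\]
The event $R\le c$ requires $r+1$ probes in positions at most $c$. A union bound shows that its probability is at most $\binom D{r+1}(c/n)^{r+1}$.
\end{proof}

The next lemma is the easy half of the saturation rule \cite{BacFos95}.

\begin{lemma}\label{lem:sat}
Suppose that, for some $J$, a batch of $J$ jobs presented to the empty system at time $0$ is finished in expected time less than $J/\lambda$. Then the system is stable.
\end{lemma}
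\begin{proof}
Split the arrivals into consecutive batches of $J$ jobs. Hold each batch back until its last job has arrived and the previous batch has left. By monotonicity this can only increase the sorted free times. The batches form a GI/GI/1 queue with load below one, so their sojourn times are tight. The sojourn time of a batch bounds all workloads seen by the next job in the original system.
\end{proof}

We use two more standard facts. By Kingman's bound \cite{Kin62}, a random walk from $0$ whose steps have mean $-\delta<0$ and variance $v$ has expected supremum at most $v/(2\delta)$. By the compensation formula for Poisson arrivals (PASTA \cite{Wol82}), a bounded adapted step process $G$ satisfies
\begin{equation}\label{eq:pasta}
\sum_{j\le J}\E[G(t_j-)]=\lambda\,\E\int_0^{t_J}G(y)\,dy .
\end{equation}

\subsection{Our approach: a central queue with quotas}\label{sec:approach}

The comparison system receives the first $J$ jobs. Their arrival times are either the Poisson times or all equal to $0$. The system is specified by a \emph{design}, which consists of
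\begin{itemize}[leftmargin=1.5em,itemsep=2pt]
\item a threshold $s\in(0,n]$, which determines the quotas $q_h=s2^{-h}$ for $h\ge 0$;
\item time scales $1\le x_0\le x_1\le\dots\le\infty$;
\item a level $H_j\in\{0,1,\dots\}$ for each job, determined by that job's own data.
\end{itemize}
For $0<c<s$, let $\ell(c)=\lceil\log_2(s/c)\rceil$. We require that
\begin{equation}\label{eq:design}
Y_j:=S_j+x_{\ell(R_j)}\ind{R_j<s}\le x_{H_j},\qquad \E[Y]<\infty .
\end{equation}
Note that
\begin{equation}\label{eq:ell}
\ell(c)\ge h-1\quad\text{implies}\quad c<4q_h .
\end{equation}

Job $j$ is \emph{admitted} at a time $\sigma_j$ and occupies $M_j$ units until a time $f_j$. These times are defined recursively. Let $O_j(y)=\sum_{l<j}M_l\ind{f_l>y}$, and let $O^h_j(y)$ be the same sum over jobs of level $h$. With $\sigma_0=0$, set
\begin{align*}
\sigma_j&=\min\big\{y\ge\max(t_j,\sigma_{j-1}):\ O_j(y)<s\text{ and }O_j^h(y)<q_h\text{ for all }h\ge1\big\},\\
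g_j(c)&=\min\{x\ge0:\ O_j(\sigma_j+x)<c\}\qquad(c>0),\\
f_j&=\sigma_j+g_j(R_j)+S_j .
\end{align*}
The delay $g_j(R_j)$ stands for the time that job $j$ spends hoarding. The quantities $\sigma_j$, $g_j(\cdot)$ and $O_j^h(\cdot)$ depend only on the arrival times and on jobs $1,\dots,j-1$. They are therefore independent of the data of jobs $j,j+1,\dots$.

The occupancy at time $y$ is $O(y)=\sum_{j\le J}M_j\ind{\sigma_j\le y<f_j}$, and $O^h(y)$ is the part due to level $h$. The \emph{pause set} and the infinite-server occupancy are
\[
\cP=\{y: O^h(y)\ge q_h\text{ for some }h\ge1\},\qquad
Z(y)=\sum_{j\le J}M_j\ind{t_j\le y<t_j+S_j}.
\]
We write $|\cP|$ for the total length of $\cP$.

Finally, let $\bar s=s+\mmax$, and suppose that $\Pr_i(S\ge1)\ge\kappa$ for every class. We call the design \emph{admissible} if
\begin{equation}\label{eq:adm}
A_h:=\max_i\E_i[(Y+2)\ind{H=h}]\le\frac{\kappa q_h}{16\bar s}\qquad\text{for all }h\ge1 .
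\end{equation}
In words, each level should need only a small part of its quota on average.

\subsection{Proofs}\label{sec:proofs}

We first show that the comparison system dominates the real one, and state bounds on its two losses, pausing and hoarding. We then prove the theorems. The proofs of the two bounds come last.

\subsubsection*{Properties of the comparison system}

\begin{lemma}\label{lem:comp}
For every design, the following hold almost surely.
\begin{enumerate}[label=(\alph*),leftmargin=2em,itemsep=2pt]
\item $g_j(R_j)\le x_{\ell(R_j)}\ind{R_j<s}$, and hence $f_j-\sigma_j\le Y_j$.
\item $T_j\le\sigma_j+g_j(R_j)$, and hence $T_j+S_j\le f_j$.
\item $O(y)\le\bar s$ for all $y$.
\item If $t_j\le y<\sigma_j$ for some $j$, then $O(y)\ge s$ or $y\in\cP$. If there is no such $j$, then $O(y)\ge Z(y)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We use induction on $j$. If $R_j\ge s$, then $O_j(\sigma_j)<R_j$ and $g_j(R_j)=0$. Otherwise let $\ell=\ell(R_j)$. By the induction hypothesis and \eqref{eq:design}, every earlier job of level at most $\ell$ has left by time $\sigma_j+x_\ell$. So
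\[
O_j(\sigma_j+x_\ell)\le\sum_{h>\ell}O_j^h(\sigma_j)<\sum_{h>\ell}q_h=s2^{-\ell}\le R_j .
\]

(b) If $T_l+S_l\le f_l$ for all $l<j$, then \eqref{eq:rank} gives $N_j\le O_j$. The time $y=\sigma_j+g_j(R_j)$ therefore satisfies $y\ge t_j$ and $N_j(y)<R_j$, so $T_j\le y$.

(c) If $j$ is the last job admitted by time $y$, then $O(y)\le O_j(\sigma_j)+M_j<\bar s$.

(d) In the first case, let $j$ be the first job with $\sigma_j>y$. Then $y\ge\max(t_j,\sigma_{j-1})$, $O(y)=O_j(y)$ and $O^h(y)=O^h_j(y)$. Since $y<\sigma_j$, one of the admission conditions fails at $y$. In the second case every job that has arrived has been admitted, and $f_j\ge t_j+S_j$.
\end{proof}

Suppose that all jobs arrive at time $0$. Part (d) gives $O(y)+s\ind{y\in\cP}\ge s$ for $y<\sigma_J$, so
\begin{equation}\label{eq:saturated}
s\,\sigma_J\le\sum_{j\le J}M_j(f_j-\sigma_j)+s|\cP| .
\end{equation}
By (a) and (b), the real system finishes these jobs by time $\sigma_J+\max_{j\le J}Y_j$. The expected maximum is $o(J)$ because $\E[Y]<\infty$. Lemma~\ref{lem:sat} now shows that
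\begin{equation}\label{eq:criterion}
\text{the system is stable if }\ \limsup_{J\to\infty}\lambda\E[\sigma_J]/J<1\ \text{ when all jobs arrive at time }0 .
\end{equation}

\begin{lemma}[Pausing]\label{lem:pause}
For an admissible design, $\E|\cP|\le J\pi$, where
\[
\pi=\frac{26}{\kappa}\,\E[M^2]\sum_{h\ge1}\frac{A_h}{q_h^2}.
\]
\end{lemma}

\begin{lemma}[Hoarding]\label{lem:hoard}
For an admissible design, $\sum_{j\le J}\E[M_jg_j(R_j)]\le W(\E[\sigma_J]+1)$, where
\[
W=\frac{18}{\kappa^2}\max_i\E_i\Big[x_{\ell(R)}\Big(s-R+\frac{\E[M^2]}{\E[M]}\Big)\ind{R<s}\Big].
\]
\end{lemma}

\subsubsection*{Proof of the lower bound in Theorem~\ref{thm:capacity} (Stability Region)}

Choose the time unit so that $\E[S]=1$. Then $\rho=\lambda m/n$. We make two reductions, and keep $\rho$, $L$ and $\Lambda$ for the original system.

First, by monotonicity it suffices to prove stability after adding $1$ to every service time. So from now on $S=Q_1(U)$ with $Q_1=Q+1$. We can take $\kappa=1$ in \eqref{eq:adm}, and $\int_0^pQ_1=L(p)+p\le2L(p)$.

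Second, $O_j(y)$ is always a multiple of $m$, so replacing $R_j$ by $\max(R_j,m)$ does not change $g_j(R_j)$. We make this replacement in the comparison system. Lemmas~\ref{lem:comp} and~\ref{lem:pause} and the tail bound in Lemma~\ref{lem:rank} remain valid, and now $R\ge\max(r+1,m)>D/2$.

Let $\delta=1/40000$ and $s=\max(\delta\Lambda n,D/2)$. Taking $p=1$ in \eqref{eq:Lambda} gives $\Lambda\le D/n+r/D\le2$, so $s\le n$. Also $\bar s\le3s$. We will find a design with
\begin{equation}\label{eq:goal}
A_h\le 2^{-h}/48\quad(h\ge1),\qquad \E[Y]\le3,\qquad \pi\le16m/s .
\end{equation}
Such a design is admissible, and \eqref{eq:saturated} and Lemma~\ref{lem:pause} give $\E[\sigma_J]\le19mJ/s$. By \eqref{eq:criterion} the system is stable when $\rho<s/(19n)$. Hence $\rho^*\ge\delta\Lambda/19\ge10^{-6}\Lambda$.

If $s=D/2$, then $R>s$ always. The design with $H=0$ and $x_0=\infty$ satisfies \eqref{eq:goal}.

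Now suppose that $s=\delta\Lambda n>D/2$. Then $\Lambda>2D/n$, and so $\Lambda\le2r/D$. Let $h_*=\lceil\log_2(2s/D)\rceil+1$. We have $\ell(R)<h_*$ whenever $R<s$, and $q_{h_*}>D/8$. For $0\le h\le h_*$ put
\[
p_h=\Big(\frac{4eDq_h}{rn}\Big)^{r+1}.
\]
Then $p_0\le(8e\delta)^{r+1}\le1/2$. Since $r\ge1$, we have $p_{h+1}\le p_h/4$. Lemma~\ref{lem:rank} gives $\Pr(R<4q_h)\le p_h$, and the definition of $\Lambda$ gives
\begin{equation}\label{eq:Lph}
L(p_h)\le\frac{D+4eq_h}{n\Lambda}\le19\,\delta\,2^{-h}.
\end{equation}

Set $x_h=\sum_{l=0}^hQ_1(p_l)$ for $h<h_*$, and $x_h=\infty$ for $h\ge h_*$. Let $H$ be the least $h\in\{0,\dots,h_*\}$ such that
\[
\big(h=h_*\text{ or }U>p_h\big)\quad\text{and}\quad\big(R\ge s\text{ or }\ell(R)<h\big).
\]
If $H<h_*$, then $Y\le Q_1(p_H)+x_{H-1}=x_H$, where $x_{-1}=0$. So $Y\le x_H$ always.

Let $1\le h\le h_*$. By minimality and \eqref{eq:ell}, the event $H=h$ requires $U\le p_{h-1}$ or $R<4q_h$. Its probability is thus at most $2p_{h-1}$, and on it $Y+2\le3S+x_{h-1}$. Using $p_lQ_1(p_l)\le2L(p_l)$ and \eqref{eq:Lph},
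\begin{align*}
A_h&\le3\int_0^{2p_{h-1}}Q_1+2p_{h-1}x_{h-1}\\
&\le12L(p_{h-1})+4\sum_{l<h}4^{-(h-1-l)}L(p_l)\le760\,\delta\,2^{-h}\le2^{-h}/48 .
\end{align*}
For $h>h_*$ we have $A_h=0$. Since $Y=S$ when $H=0$, it follows that $\E[Y]\le2+\sum_hA_h\le3$. Finally,
\[
\pi\le\frac{26m^2}{48s}\sum_{h=1}^{h_*}\frac1{q_h}\le\frac{2m^2}{sq_{h_*}}\le\frac{16m}{s}.
\]
This proves \eqref{eq:goal}. \qed

\subsubsection*{Proof of Theorem~\ref{thm:bound} (Queueing Probability Bound)}

Assume that $\Delta\ge C_0(\nu+w)$, where $C_0=C_0(\kappa,\eta)$ will be chosen large. The letter $C$ denotes constants that depend on $\kappa$ and $\eta$ but not on $C_0$. Assumption~\ref{ass} gives $\kappa\le\E_i[S]\le1/\kappa$, and hence
\begin{equation}\label{eq:moments}
\lambda\E[M^2]\le(n\nu)^2/\kappa,\qquad \lambda\E[M]\ge\kappa^2n,\qquad \nu\le1 .
\end{equation}

\paragraph{Step 1: low ranks are rare.}
Let $s=n(\rho+\Delta/2)$, so that $\kappa n\le s\le n$ and $\bar s\le2s/\kappa$. Let $\theta=3/\eta\ge3$. By Lemma~\ref{lem:rank}, $\E_i[R]-s\ge n\Delta/2$, and Chebyshev's inequality gives
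\begin{equation}\label{eq:lowrank}
\Pr_i(R<s)\le4w^2/\Delta^2 .
\end{equation}
Next, $r_i/D_i\ge\rho+\Delta\ge\kappa$ and $D_i\ge1/w\ge C_0$. So $r_i\ge8\theta$ if $C_0$ is large. Lemma~\ref{lem:rank} then gives $\Pr_i(R\le un)\le(eu/\kappa)^{8\theta}$ for $u\le\kappa/e$, which implies $\E_i[(n/R)^{4\theta}]\le2(e/\kappa)^{4\theta}$. By the Cauchy--Schwarz inequality and \eqref{eq:lowrank},
\[
\varepsilon:=\max_i\E_i\big[(s/R)^{2\theta}\ind{R<s}\big]\le Cw/\Delta\le C/C_0 .
\]

\paragraph{Step 2: the design.}
Let $x_h=x_02^{\theta h}$, with $x_0\ge2$ to be chosen. Let $H$ be the least $h\ge0$ such that $2S\le x_h$, and such that $\ell(R)<h$ if $R<s$. Then $Y\le x_H$. For $h\ge1$, minimality and \eqref{eq:ell} show that $H=h$ requires $2S>x_{h-1}$ or $R<\min(s,4q_h)$. By Markov's inequality,
\[
A_h\le2x_h\Big(\kappa^{-1}(2/x_{h-1})^{1+\eta}+(4\cdot2^{-h})^{2\theta}\varepsilon\Big)\le C\big(x_0^{-\eta}+x_0\varepsilon\big)8^{-h}.
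\]
Choose first $x_0=x_0(\kappa,\eta)$ and then $C_0$ so that $\varepsilon\le1$ and $A_h\le\kappa^28^{-h}/32$. Then $\E[Y]\le x_0+\sum_hA_h<\infty$, and the design is admissible.

Now $\pi\le C\E[M^2]/s^2$, so $s\lambda\pi\le Cn\nu^2$ by \eqref{eq:moments}. When $R<s$, we have $x_{\ell(R)}\le x_0(2s/R)^\theta$ and $s-R\le\E_i[R]-R$. The Cauchy--Schwarz inequality, Lemma~\ref{lem:rank} and \eqref{eq:moments} give $W\le Cn(w+\nu^2)$. After increasing $C_0$ once more,
\begin{equation}\label{eq:losses}
W+s\lambda\pi\le Cn(\nu+w)\le n\Delta/4=(s-a)/2 .
\end{equation}
Lemmas~\ref{lem:pause} and~\ref{lem:hoard} combine to give
\begin{equation}\label{eq:budget}
\E\Big[\sum_{j\le J}M_j(f_j-\sigma_j)+s|\cP|\Big]\le\frac J\lambda(a+s\lambda\pi)+W(\E[\sigma_J]+1).
\end{equation}
Here $\E[\sigma_J]$ is finite, because $\sigma_J\le t_J+\sum_{j<J}Y_j$.

\paragraph{Step 3: stability.}
Let all jobs arrive at time $0$. By \eqref{eq:saturated}, \eqref{eq:budget} and \eqref{eq:losses},
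\[
\limsup_{J\to\infty}\frac{\lambda\E[\sigma_J]}{J}\le\frac{a+s\lambda\pi}{s-W}<1 .
\]
So the system is stable by \eqref{eq:criterion}.

\paragraph{Step 4: the queueing probability.}
Now use the Poisson arrival times. Let $I(y)=\ind{O(y)\ge s\text{ or }y\in\cP}$. By Lemma~\ref{lem:comp}(d), $O(y)\ge Z(y)$ whenever $I(y)=0$. Therefore
\[
O(y)+s\ind{y\in\cP}\ge a+(s-a)I(y)-(a-Z(y))^+\qquad\text{for all }y .
\]
For $t_J\le y<\sigma_J$, the left side is at least $s$. We integrate the first bound over $[0,t_J)$ and the second over $[t_J,\sigma_J)$, and apply \eqref{eq:budget}. Since $\E[t_J]=J/\lambda$, the terms $aJ/\lambda$ cancel, leaving
\[
(s-a)\,\E\!\int_0^{t_J}\!I+(s-W)\,\E[\sigma_J-t_J]\le\E\!\int_0^{t_J}\!(a-Z)^++\frac J\lambda(W+s\lambda\pi)+W .
\]
The second term on the left is nonnegative. We drop it, multiply by $\lambda/J$ and use \eqref{eq:pasta}:
\begin{equation}\label{eq:cesaro}
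\frac{s-a}{J}\sum_{j\le J}\E[I(t_j-)]\le\frac1J\sum_{j\le J}\E\big[(a-Z(t_j-))^+\big]+W+s\lambda\pi+\frac{\lambda W}J .
\end{equation}
By reversing time, $Z(t_j-)$ has the law of $\sum_{l<j}M_l\ind{S_l>t_l}$. As $j\to\infty$ this sum increases to
\begin{equation}\label{eq:Zinf}
Z_\infty=\sum_im_i\Pi_i,\qquad\text{with independent }\Pi_i\sim\operatorname{Poisson}(\lambda_i\E_i[S]).
\end{equation}
The limit has mean $a$ and variance $(n\nu)^2$. So the average on the right of \eqref{eq:cesaro} tends to $\E[(a-Z_\infty)^+]\le n\nu$.

If $I(t_j-)=0$, then by Lemma~\ref{lem:comp}(d) all earlier jobs have been admitted, and the admission conditions hold at $t_j$. Thus $\sigma_j=t_j$. If also $R_j\ge s$, then $T_j=t_j$ by Lemma~\ref{lem:comp}(a) and (b). The class of job $j$ is independent of $I(t_j-)$. Letting $J\to\infty$ in \eqref{eq:cesaro}, and using \eqref{eq:lowrank} and \eqref{eq:losses}, we obtain
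\[
P_{Q,i}\le\frac{n\nu+W+s\lambda\pi}{n\Delta/2}+\frac{4w^2}{\Delta^2}\le C\,\frac{\nu+w}{\Delta}.
\]
The theorem follows with $C_*=\max(C,C_0)$. \qed

\subsubsection*{Proofs of Lemmas~\ref{lem:pause} and~\ref{lem:hoard}}

In both proofs, let $\omega_j=M_j\ind{S_j\ge1}$ and $\bar\omega=\E[\omega]\ge\kappa\E[M]$.

\begin{proof}[Proof of Lemma~\ref{lem:pause}]
We first show that admissions cannot be too fast. For $l<j$, each job $k$ with $l\le k<j$ and $S_k\ge1$ occupies $M_k$ units throughout $[\sigma_k,\sigma_k+1)\subseteq[\sigma_l,\sigma_j+1)$. By Lemma~\ref{lem:comp}(c),
\[
\sum_{l\le k<j}\omega_k\le\bar s\,(\sigma_j-\sigma_l+1).
\]
Let $G_j=\max_{l\le j}\sum_{l\le k<j}(\bar\omega/2-\omega_k)\ge0$. Kingman's bound gives $\E[G_j]\le\E[M^2]/\bar\omega$. Put $\zeta=\bar\omega/(2\bar s)$. On the event $G_j\le\bar s$ we have $\sigma_j-\sigma_l\ge(j-l)\zeta-2$ for all $l<j$. Since $f_l\le\sigma_l+Y_l$, on this event
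\[
O_j^h(\sigma_j)\le\sum_{l<j}M_l\ind{H_l=h,\ Y_l+2>(j-l)\zeta}.
\]
Fix $h\ge1$. The right side is a sum of independent terms. By \eqref{eq:adm}, its mean is at most $A_h\E[M]/\zeta\le q_h/8$, and its variance is at most $A_h\E[M^2]/\zeta\le q_h\E[M^2]/(8\E[M])$. The inequalities of Markov and Chebyshev give
\begin{equation}\label{eq:crowded}
\Pr\big(O_j^h(\sigma_j)\ge q_h/4\big)\le\frac{\E[M^2]}{\bar\omega\bar s}+\frac{8\E[M^2]}{q_h\E[M]}\le\frac{9\E[M^2]}{\kappa q_h\E[M]} .
\end{equation}

Next we charge the pauses to jobs. Call a job $j$ of level $h$ \emph{charged} if $M_j\ge q_h/4$ or $O^h_j(\sigma_j)\ge q_h/4$. At any time, the uncharged level $h$ jobs present occupy less than $q_h/2$ units. Indeed, if $j$ is the last of them, then all the others are counted in $O_j^h(\sigma_j)$. So whenever $O^h(y)\ge q_h$, charged jobs of level $h$ occupy at least $q_h/2$ units. Hence
\[
\big|\{y:O^h(y)\ge q_h\}\big|\le\frac2{q_h}\sum_{j\le J}M_jY_j\ind{H_j=h}\Big(\frac{4M_j}{q_h}+\ind{O^h_j(\sigma_j)\ge q_h/4}\Big).
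\]
The data of job $j$ are independent of $O_j^h(\sigma_j)$. By \eqref{eq:crowded}, the right side has expectation at most
\[
\frac{2J}{q_h}\Big(\frac{4A_h\E[M^2]}{q_h}+\frac{9A_h\E[M^2]}{\kappa q_h}\Big)\le\frac{26JA_h\E[M^2]}{\kappa q_h^2}.
\]
Summing over $h\ge1$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hoard}]
Fix $0<c<s$, and let
\[
b=b(c)=\Big\lceil\frac{2(s-c)}{\bar\omega}+\frac{8\E[M^2]}{\bar\omega^2}\Big\rceil\le\frac{9}{\kappa^2\E[M]}\Big(s-c+\frac{\E[M^2]}{\E[M]}\Big).
\]
Let $j\le J-b$. By Chebyshev's inequality, the event $\sum_{j\le k<j+b}\omega_k\ge s-c$ has probability at least $1/2$. It is independent of $g_j(c)$.

Suppose that this event occurs, and let $\sigma_j\le y<\sigma_j+\min(g_j(c),1)$. Then $O_j(y)\ge c$, and every job $k\ge j$ with $S_k\ge1$ has $f_k>y$. So $O_{j+b}(y)\ge s$. It follows that $\sigma_{j+b}-\sigma_j\ge\min(g_j(c),1)$ on this event, and therefore
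\[
\E[\min(g_j(c),1)]\le2\,\E[\sigma_{j+b}-\sigma_j].
\]
The sum over $j\le J-b$ telescopes, and each of the remaining terms is at most $1$. Thus
\[
\sum_{j\le J}\E[\min(g_j(c),1)]\le2b(c)\,(\E[\sigma_J]+1).
\]
By Lemma~\ref{lem:comp}(a) and $x_0\ge1$, we have $g_j(R_j)\le x_{\ell(R_j)}\min(g_j(R_j),1)\ind{R_j<s}$. Since $(M_j,R_j)$ is independent of $g_j(\cdot)$,
\[
\sum_{j\le J}\E[M_jg_j(R_j)]\le\E\big[2Mx_{\ell(R)}b(R)\ind{R<s}\big]\,(\E[\sigma_J]+1)\le W(\E[\sigma_J]+1).\qedhere
\]
\end{proof}

\section{Proofs for the Converse Results}\label{sec:lower}

This section proves the upper bound in Theorem~\ref{thm:capacity} and completes Theorem~\ref{thm:threshold}. Both arguments work in the real system. They fix a time $y$ and follow the nondecreasing sequence $N_j=N_j(y)$.

\subsection{Proof of the upper bound in Theorem~\ref{thm:capacity}}

For an integer $c$ with $r<c<n$, draw $D-1$ items without replacement from $n-1$ items, of which $c$ are marked. Let $\chi(c)$ be the probability of drawing at most $r$ marked items. Since $m\ge2$, we have $D-1\ge r+1$, and so $\chi(c)<1$. Put $\psi(c)=\chi(c)/(1-\chi(c))$, and $\psi(c)=0$ for $c\ge n$. The function $\psi$ is nonincreasing.

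The next lemma makes the cascade of Section~\ref{sec:intro} precise. Once enough servers are committed beyond time $y$, only a limited number of jobs can start by time $y$ before hoarding takes the rest.

\begin{lemma}\label{lem:cascade}
If the system is stable, then for every $p\in(0,1]$ and every integer $c_0\ge r$,
\[
n\rho L(p)\le c_0+2m+p\sum_{c>c_0}\psi(c).
\]
\end{lemma}
\begin{proof}
Fix $y$ and consider the jobs with $t_j\le y$. Let $F_j$ be the number of servers probed by job $j$ whose free time is at most $y$. If $F_j<m$, the job takes all of these servers and starts after $y$, so $N_{j+1}=N_j+F_j$. If the job is running at time $y$, then $F_j\ge m$ and $N_{j+1}=N_j+m$.

Condition on the past and on $N_j=c$, where $r<c<n$. Given that one particular probe is among these $F_j$ servers, the event $F_j\ge m$ has probability $\chi(c)$. Summing over the probes gives $\E[F_j\ind{F_j\ge m}]=\chi(c)\E[F_j]$. Therefore
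\begin{equation}\label{eq:odds}
m\Pr(F_j\ge m)\le\psi(c)\,\E[F_j\ind{F_j<m}].
\end{equation}
This also holds for $c=n$, where $F_j=0$.

Consider the jobs with $N_j\ge c_0+m$ and $F_j<m$. Their integer intervals $(N_j-m,\,N_j-m+F_j]$ are disjoint, and each is contained in $(c_0,N_j)$. Since $\psi$ is nonincreasing, the sum of $F_j\psi(N_j)$ over these jobs is at most $\sum_{c>c_0}\psi(c)$. By \eqref{eq:odds},
\[
m\,\E\big[\#\{j:\ t_j\le y,\ N_j\ge c_0+m,\ F_j\ge m\}\big]\le\sum_{c>c_0}\psi(c).
\]

Write $S_j=Q(U_j)$, and call job $j$ \emph{long} if $U_j\le p$. This event is independent of $(t_j,N_j,F_j)$. The jobs running at time $y$ that have $N_j<c_0+m$ use fewer than $c_0+2m$ servers in total. So the number $X(y)$ of servers that are running long jobs satisfies
\[
\E[X(y)]\le c_0+2m+p\sum_{c>c_0}\psi(c)\qquad\text{for every }y .
\]

It remains to bound the time average of $X$ from below. Fix $\delta\in(0,1)$. In a stable system the waiting times are tight. So as $t\to\infty$, we have $\Pr(T_j\le(1-\delta/2)t)\to1$ uniformly in $j\le(1-\delta)\lambda t$. A long job with $T_j\le(1-\delta/2)t$ and $S_j\le\delta t/2$ contributes $mS_j$ to $\int_0^tX$. Since $T_j$ is independent of $U_j$,
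\[
\liminf_{t\to\infty}\frac1t\int_0^t\E[X(y)]\,dy\ge(1-\delta)\lambda m\,\E[S\ind{U\le p}]=(1-\delta)\,n\rho L(p).
\]
Letting $\delta\to0$ proves the lemma.
\end{proof}

Suppose that the system is stable. Fix $p$ and let $u=p^{1/(r+1)}$. It suffices to show that $\rho L(p)\le42(D/n+ru/D)$.

\paragraph{Case 1: $u\le1/2$.}
Let $k=\lfloor(D-1)/(r+1)\rfloor\ge1$. Then $D\le(k+1)(r+1)\le4kr$. In the experiment that defines $\chi(c)$, as long as at most $r$ marked items have appeared, the next item is marked with probability at least $(c-r)/n$. Compare with independent draws that have this success probability, and form $r+1$ groups of $k$ draws. Requiring a success in every group gives
\[
1-\chi(c)\ge\big(1-e^{-k(c-r)/n}\big)^{r+1}.
\]
Take $c_0=r+\lceil2un/k\rceil$. We bound the sum by an integral, substitute $z=1-e^{-v}$, and use $1-e^{-2u}\ge u$:
\begin{align*}
\sum_{c>c_0}\psi(c)&\le\frac nk\int_{2u}^\infty\big((1-e^{-v})^{-(r+1)}-1\big)\,dv
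\le\frac nk\int_u^1\frac{z^{-(r+1)}-1}{1-z}\,dz\\
&\le\frac nk\int_u^1(r+1)z^{-(r+1)}\,dz\le\frac{2n}{k}\,u^{-r}.
\end{align*}
Lemma~\ref{lem:cascade} now gives $n\rho L(p)\le r+1+2m+4un/k\le2D+16nru/D$.

\paragraph{Case 2: $u>1/2$.}
Take $c_0=\lceil8rn/(D-1)\rceil$. For $c_0<c<n$, the mean number of marked items drawn is at least $(D-1)c/n\ge8r$. The Chernoff bound holds for sampling without replacement \cite{Hoe63}. It gives $\chi(c)\le e^{-(D-1)c/(8n)}\le e^{-1}$. Hence $\psi(c)\le2e^{-(D-1)c/(8n)}$, and $\sum_{c>c_0}\psi(c)\le6n/(D-1)$. Apply Lemma~\ref{lem:cascade} with $1$ in place of $p$. Since $D\ge3$,
\[
n\rho L(p)\le n\rho\le2m+1+\frac{14rn}{D-1}\le2D+\frac{21rn}{D}\le2D+\frac{42nru}{D}.
\]
This completes the proof of Theorem~\ref{thm:capacity}. \qed

\subsection{Proof of Theorem~\ref{thm:threshold}}

Let $\Delta_0=1-\rho-1/d$, $w_0=1/(d\sqrt{\mmin})$ and $B=n(\nu+w_0)$. Constants $C$ depend only on $\kappa$. Since $(n\nu)^2\ge\lambda_im_i^2\E_i[S]\ge\kappa^2m_i^2$ for every $i$, and $\sum_i\rho_im_i\ge\kappa\mmin$,
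\begin{equation}\label{eq:nu}
\mmax\le n\nu/\kappa,\qquad \nu^2\ge\kappa\mmin/n .
\end{equation}
In particular $B\to\infty$.

If $D_i=\lceil dm_i\rceil$, then $\sqrt{m_i}/D_i\le w_0$ and $0\le1/d-m_i/D_i\le1/(dD_i)\le w_0$. Otherwise $D_i=n<dm_i$, and each of $\sqrt{m_i}/D_i$, $m_i/D_i$ and $1/d$ is at most $\nu/\kappa$. Thus
\begin{equation}\label{eq:compare}
w\le CB/n,\qquad |m_i/D_i-1/d|\le CB/n\quad\text{for all }i .
\end{equation}
So \eqref{eq:threshold} implies $\Delta/(\nu+w)\to\infty$, and Theorem~\ref{thm:bound} gives zero queueing.

For the converse, suppose that $\max_iP_{Q,i}\to0$ and that \eqref{eq:threshold} fails. Pass to a subsequence on which $n\Delta_0\le zB$ for a constant $z>0$. We derive a contradiction in three steps, with $n$ large throughout.

\paragraph{Step 1: the usable number of servers.}
Let $\varepsilon=(\max_iP_{Q,i})^{1/2}+1/n$, so that $\varepsilon\to0$. Let $\varphi(c)=\max_i\Pr_i(R\le c)$. This function is nondecreasing, with $\varphi(0)=0$ and $\varphi(n)=1$. Let $s$ be the largest integer with $\varphi(s)\le\varepsilon$, and let $\mu=\min_i\E_i[R]$.

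By Lemma~\ref{lem:rank} and \eqref{eq:compare}, $\Var_i(R)\le CB^2$ and $\mu\le n(1-1/d)+CB$. Chebyshev's inequality gives $s\le\mu+CB$, and therefore
\begin{equation}\label{eq:supper}
s\le a+n\Delta_0+CB\le a+(z+C)B .
\end{equation}
It also gives $\varphi(c)\le CB^2/(\mu-c)^2$ for $c<\mu$. We use this bound for $c\le\mu-B/\sqrt\varepsilon$, and $\varphi(c)\le\varepsilon$ for the other $c\le s$. The result is
\begin{equation}\label{eq:phisum}
\sum_{c=0}^s\varphi(c)\le CB\sqrt\varepsilon .
\end{equation}

\paragraph{Step 2: the offered occupancy fits below $s$.}
Fix $J$ and let $y=t_J$. Job $J$ waits exactly when $R_J\le N_J$, and its class and rank are independent of $N_J$. So $\varphi(s+1)\Pr(N_J>s)\le\max_iP_{Q,i}\le\varepsilon^2$, and hence $\Pr(N_J>s)\le\varepsilon$.

Let $\mathcal J=\{j<J:t_j+S_j>y\}$, so that $Z(t_J-)=\sum_{j\in\mathcal J}M_j$ almost surely. If $j\in\mathcal J$ and $R_j>N_j$, then job $j$ is running at time $y$ and $N_{j+1}=N_j+M_j$. So on the event $N_J\le s$,
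\[
Z(t_J-)\le s+\Xi,\qquad\text{where }\Xi=\sum_{j\in\mathcal J}M_j\ind{R_j\le N_j\le s}.
\]
Condition on all arrival times, classes and service times, and on the probes of the jobs before $j$. If $N_j\le s$, then $R_j\le N_j$ has probability at most $\varphi(N_j)$, and $R_j>N_j$ has probability at least $1/2$. Hence
\[
\E[\Xi]\le2\,\E\sum_{j\in\mathcal J}M_j\varphi(N_j)\ind{N_j\le s,\ R_j>N_j}
\le2\Big(\sum_{c=0}^s\varphi(c)+\varepsilon\mmax\Big).
\]
The second inequality holds because the integer intervals $[N_j,N_j+M_j)$ of the counted jobs are disjoint and lie in $[0,s+\mmax)$, and because $\varphi(N_j)\le\min(\varphi(c),\varepsilon)$ for each $c$ in such an interval. By \eqref{eq:nu} and \eqref{eq:phisum}, $\E[\Xi]\le CB\sqrt\varepsilon$. We apply Markov's inequality and let $J\to\infty$. With $Z_\infty$ as in \eqref{eq:Zinf},
\begin{equation}\label{eq:fits}
\Pr\big(Z_\infty>s+B\varepsilon^{1/4}\big)\le\varepsilon+C\varepsilon^{1/4}\longrightarrow0 .
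\end{equation}

\paragraph{Step 3: the contradiction.}
Along a further subsequence, either $w_0=O(\nu)$ or $\nu=o(w_0)$.

\emph{Suppose that $w_0=O(\nu)$.} Let $\widetilde Z=(Z_\infty-a)/(n\nu)$. By \eqref{eq:supper} and \eqref{eq:fits}, $\Pr(\widetilde Z>z')\to0$ for some constant $z'$. But $\widetilde Z$ is a centered compound Poisson variable with variance $1$, and by \eqref{eq:nu} its jumps lie in $(0,1/\kappa]$. So for $t>0$,
\[
t^2/2\le\log\E[e^{t\widetilde Z}]\le t^2e^{t/\kappa}/2 .
\]
The Paley--Zygmund inequality, applied to $e^{t\widetilde Z}$, gives
\[
\Pr\big(\widetilde Z\ge t/2-(\log2)/t\big)\ge\tfrac14\exp(-2t^2e^{2t/\kappa}).
\]
For a large fixed $t$ this is a contradiction.

\emph{Suppose that $\nu=o(w_0)$.} Since $\Pr(Z_\infty\ge a-2n\nu)\ge3/4$, \eqref{eq:fits} implies $s\ge a-o(nw_0)$. Put $u=1-s/n$. Then $u\le1-\rho+o(w_0)$ and $w_0\le1$, so
\[
u\le1-\kappa/2,\qquad u\le1/d+(z+1)w_0 .
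\]
Take a class $i$ with need $m=\mmin$, and write $D=D_i$. By \eqref{eq:nu}, $\nu/w_0\ge dm\sqrt{\kappa/n}$. Hence $D=\lceil dm\rceil=o(\sqrt n)$, and $Du\le m+z''\sqrt m$ for a constant $z''$.

The event $R\le s$ says that fewer than $m$ probes fall in the last $un$ positions. Since $D^2/n\to0$, sampling with replacement changes its probability by $o(1)$. Thus
\[
\varepsilon\ge\Pr_i(R\le s)=\Pr\big(\operatorname{Bin}(D,u)<m\big)+o(1).
\]
If $Du$ is bounded along a subsequence, the binomial probability is at least $(1-u)^D\ge e^{-2Du/\kappa}$, which is bounded away from zero. Otherwise $Du\to\infty$. The variance is then at least $\kappa Du/2$, while $Du-m\le z''\sqrt{Du}$. By the central limit theorem the probability is again bounded away from zero. Both cases contradict $\varepsilon\to0$. \qed

\section{Conclusion and Future Work}

We studied multi-server jobs that collect their servers from a uniformly random sample through FCFS reservations. Under a moment condition and mild nondegeneracy conditions, \eqref{eq:threshold} is necessary and sufficient for zero queueing. With enough probes it covers the whole zero-queueing region of the central queue. For a single class with $2\le m<D\le n$, formula \eqref{eq:Lambda} gives the capacity up to absolute constants. It shows that limited choice and heavy tails, taken together, can drive the capacity of a large system to zero.

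Several questions remain open.
\begin{enumerate}[label=(\arabic*),leftmargin=2em,itemsep=2pt]
\item What is the limiting queueing probability when the ratio in \eqref{eq:threshold} has a finite limit?
\item Theorem~\ref{thm:capacity} treats one class and leaves a constant-factor gap. Is there a similar formula for several classes, and what is the exact limiting capacity for fixed $m$ and $D$?
\item Data locality produces structured sets of servers rather than uniform samples. On which topologies does a stalled set of servers spread?
\item How do message delays change the results, and can jobs that release hoarded servers after a timeout avoid the collapse?
\end{enumerate}

\appendix
\section{Proof of Corollary~\ref{cor}}\label{app}

(a) As $n\to\infty$, $\Lambda$ decreases to $(r/D)\inf_pp^{1/(r+1)}/L(p)$. This limit is positive exactly when $L(p)=O(p^{1/(r+1)})$ as $p\to0$. Since $pQ(p)\le\int_0^pQ=\E[S]L(p)$, that condition is equivalent to $Q(p)=O(p^{-r/(r+1)})$, and hence to $\Pr(S>x)=O(x^{-1-1/r})$. Now apply Theorem~\ref{thm:capacity}.

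(b) Here $L(p)=\Theta(p^{1-1/\xi})$, with $0<1-1/\xi<1/(r+1)$. Up to constant factors, $\Lambda$ is the infimum of $\max(1/n,p^{1/(r+1)})/p^{1-1/\xi}$. This function decreases until $p=n^{-(r+1)}$ and increases afterwards. Its minimum is $n^{r-(r+1)/\xi}$.

(c) A tail of order $x^{-1-1/r}$ would give a finite moment of some order above one. So by (a), $\rho^*\to0$ for every fixed $r$. Choose $n_1<n_2<\cdots$ with $n_r\ge m+r$ such that, with $r$ spare probes, $\rho^*\le1/r$ for all $n\ge n_r$. Use $D=m+r$ for $n_r\le n<n_{r+1}$.

(d) For any fixed load $0<\rho<1-1/d$, Assumption~\ref{ass} holds after a change of time unit. We have $\nu+w\to0$ and $\Delta\to1-\rho-1/d>0$. By Theorem~\ref{thm:bound} the system is stable for large $n$, so $\liminf\rho^*\ge1-1/d$.

Conversely, fix $\delta>0$ and let $c_0=\lceil(1-1/d+\delta)n\rceil$. Then $c_0\ge r$ for large $n$. Since $r/(D-1)\to1-1/d$ and $D\to\infty$, Chebyshev's inequality shows that $\psi(c)\to0$ uniformly in $c>c_0$. Lemma~\ref{lem:cascade} with $p=1$ gives $\rho^*\le1-1/d+\delta+o(1)$. Letting $\delta\to0$ completes the proof. \qed

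\end{document}
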